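# Online convex optimization for cumulative semidefinite constraints in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization under an $n\times n$ linear matrix inequality $A(x)\succeq0$. Methods for cumulative constraints avoid projecting onto this set, but they still evaluate $g(x)=-\lambda_{\min}(A(x))$. At the accuracy needed for $\sqrt T$ violation, this takes a matrix factorization or about $T^{1/4}$ matrix–vector products per round. We show that the evaluation is unnecessary. Our algorithm has regret at most $3\sqrt T+1$ and, with high probability, $g(x_t)\le T^{-1/2}$ in every round, so $\sum_{t=1}^T([g(x_t)]_+)^2\le1$. It uses $\tilde O(T+n)$ matrix–vector products and rank-one updates in total. For the positive semidefinite cone and the operator-norm ball the count is $\tilde O(T)$, so the running time is nearly linear in the size of the gradients. No strictly feasible point is needed. For strongly convex losses the regret is $O(\log T)$. We also show that removing the violation is, in general, as hard as matrix multiplication.

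## 1 Introduction

Online optimization is used to learn metrics, kernels, covariance matrices and controllers from streaming data. In these tasks the decision must keep some matrix positive semidefinite.

In online convex optimization (OCO), a learner picks $x_t$ in round $t$ and then sees a convex loss $f_t$. For a feasible set $S$, its performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in S}\sum_{t=1}^Tf_t(u).$$

Projected gradient descent attains the optimal order $O(\sqrt T)$ [20], at the price of one projection onto $S$ per round.

Mahdavi, Jin and Yang [13] replaced that projection by a subgradient of a constraint function $g$, and bounded $\sum_tg(x_t)$ by $O(T^{3/4})$. Yuan and Lamperski [19] ruled out cancellation in this sum by proving $\sum_t([g(x_t)]_+)^2=O(\sqrt T)$. For smooth $g$ they also gave a single-step bound of $O(T^{-1/6})$. Sinha and Vaze [16] later obtained $\sum_t[g(x_t)]_+=O(\sqrt T\log T)$.

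These methods save time when $g$ is cheap to evaluate. The standard example of an expensive projection, however, is a semidefinite constraint, and there $g$ is an extreme eigenvalue. The Lanczos method finds it to accuracy $\epsilon$ with $\tilde O(\epsilon^{-1/2})$ matrix–vector products [11], and this exponent is optimal for a single large matrix [2]. At $\epsilon=T^{-1/2}$, a round therefore costs $\tilde O(\min\{n^2T^{1/4},n^\omega\})$, where $\omega$ is the matrix multiplication exponent.

We reduce this cost to $\tilde O(n^2)$ in two cases.

**Convex Case:** For every linear matrix inequality we obtain $\mathrm{Regret}_T\le3\sqrt T+1$ and $g(x_t)\le T^{-1/2}$ for all $t$. Once $T\ge n$, an average round costs the same as writing down $A(x_t)$, up to logarithmic factors. For the semidefinite cone and the operator-norm ball this holds for every $T$. For these two sets, a variant meets the time bound in each individual round and has squared violation $O(\log^2T)$.

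**Strongly Convex Case:** With different step sizes, the regret is at most $(1+\ln T)/(2\mu)+1$. The violation and running time are essentially unchanged.

The method treats a preconditioner for $A(x)$ as a second decision variable. Each loss step can change $A(x)$ by a matrix of full rank. Even so, the regret analysis shows that the preconditioner needs only $\tilde O(T+n)$ rank-one corrections over the whole run.

## 2 Problem Formulation

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. Given symmetric $n\times n$ matrices $A_0,\dots,A_d$, write

$$\mathcal Ax=\sum_{i=1}^dx_iA_i,\qquad A(x)=A_0+\mathcal Ax,\qquad g(x)=-\lambda_{\min}(A(x)),$$

and let $S=\{x\in\mathcal B:g(x)\le0\}$. We make two assumptions.

1. $S$ is non-empty.
2. The subgradients of each $f_t$ on $\mathcal B$ have norm at most $1$, and $\|\mathcal Ax\|_{\rm op}\le\|x\|$ for all $x$.

The last condition says exactly that $g$ is $1$-Lipschitz on $\mathbb R^d$. It follows that $g\le2$ on $\mathcal B$, and that $\mathcal A^*(vv^\top)=(v^\top A_iv)_{i=1}^d$ has norm at most $\|v\|^2$. Other radii and Lipschitz constants are handled by rescaling. The losses may be chosen adaptively.

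We count arithmetic operations. Let $\tau\ge d+n^2$ bound the cost of forming $A(x)$ or $\mathcal A^*(vv^\top)$. Thus $\tau$ is at most of order $d+n^2$ plus the number of non-zero entries in the $A_i$. The notation $\tilde O$ hides powers of $\log(nT(2+\|A_0\|_F)/\delta)$, where $\delta$ is the failure probability.

Evaluating $g$ is expensive because an eigenvalue of size $\epsilon$ must be resolved among eigenvalues of size one. By contrast, the norm of a matrix is easy to find within a factor of two.

**Lemma 1.** *Given a symmetric $n\times n$ matrix $E$ and $\delta'\in(0,1)$, one can use $O(\log(2n/\delta'))$ products with $E$ to find a unit vector $y$ such that $|y^\top Ey|\ge\|E\|_{\rm op}/2$ with probability at least $1-\delta'$.*

To exploit this, fix a tolerance $\epsilon\in(0,1]$, introduce an invertible matrix $P$, and define

$$E(x,P)=P^\top(A(x)+\epsilon I)P-I.$$

If $\|E(x,P)\|_{\rm op}\le1$, then $I+E(x,P)\succeq0$. Hence

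$$\|E(x,P)\|_{\rm op}\le1\quad\Longrightarrow\quad g(x)\le\epsilon.\tag{1}$$

We therefore replace the constraint $g(x)\le0$ by $E(x,P)=0$, which only has to hold to constant accuracy. For $u\in S$, we measure how well $P$ fits $u$ by

$$\Phi(P;u)=\operatorname{tr}Z-\ln\det Z-n\ \ge0,\qquad Z=P^\top(A(u)+\epsilon I)P.$$

Call $(P^0,\Delta)$ a *start* if $\Phi(P^0;u)\le\Delta$ for all $u\in S$.

**Lemma 2.** *The following are starts.*

*(a) $P^0=\rho^{-1/2}I$ and $\Delta=n\ln(\rho/\epsilon)$, where $\rho=\|A_0\|_F+2$.*

*(b) Any $P^0$ with $P^0P^{0\top}=(Y_0+\epsilon I)^{-1}$, and $\Delta=F^2/(2\epsilon^2)$, where $Y_0\succeq0$ satisfies $\|A(u)-Y_0\|_F\le F$ for all $u\in S$.*

Start (a) is always available. Start (b) is immediate when $Y_0$ is diagonal, and otherwise needs one initial factorization.

## 3 Algorithm

### 3.1 Convex Case:

**Algorithm 1: OCO with a Learned Preconditioner**

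**Input:** a tolerance $\epsilon$, a start $(P^0,\Delta)$, weights $0=\alpha_0<\alpha_1\le\alpha_2\le\cdots$, and $\delta\in(0,1)$.

**Initialization:** $x=0$, $P=P^0$, $w=1/(\epsilon^{-2}+\Delta)$, $L=3$, $\beta=1/L$, $q=0$.

**For** $t=1,2,\dots$:

1. While Test returns a cut, run Step$(0,\alpha_{t-1})$ with that cut.
2. Play $x_t=x$ and receive $c_t\in\partial f_t(x_t)$.
3. Run Step$(c_t,\alpha_t)$ with no cut.

**Test** (at its $k$-th call):

1. Apply Lemma 1 to $E=E(x,P)$ with $\delta'=\delta/(k(k+1))$, obtaining $y$.
2. If $|y^\top Ey|\le1/2$, return "pass".
3. Set $v=Py$ and return the *cut* $(y,v,\sigma,a)$, where
$$(\sigma,a)=\begin{cases}(1,\ 0)&\text{if }\epsilon\|v\|^2\ge2,\\[2pt] \big(\operatorname{sign}(y^\top Ey),\ \tfrac{\sigma w}{12}\mathcal A^*(vv^\top)\big)&\text{otherwise.}\end{cases}$$

**Step**$(c,\alpha)$:

1. Set $x\leftarrow\Pi_{\mathcal B}\big(x-\frac{c+\beta a}{\alpha+\beta}\big)$, taking $a=0$ if there is no cut.
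2. If there is a cut, set $P\leftarrow P+(\sqrt{1-\sigma/12}-1)\,vy^\top$ and $q\leftarrow q+w$.
3. If $q\ge144L$, set $\beta\leftarrow2\beta$, $q\leftarrow0$ and $P\leftarrow P^0$.

The matrix $E$ is never formed. A product with it is computed from products with $P$, $A(x)$ and $P^\top$.

A cut with $\sigma=-1$ increases $v^\top A(x)v$, like the constraint step in [19]. A cut with $\sigma=+1$ can push $x$ *toward* the boundary, even when $x$ is strictly feasible. Using both signs lets us compare $P$ with a fixed comparator $u$, so we never have to bound how far $A(x_t)$ moves. All proofs are in the supplement.

**Theorem 1.** *Run Algorithm 1 with $\alpha_t=\sqrt t$. For every $T$,*

$$\mathrm{Regret}_T\le3\sqrt T+1,$$

*and the number of tests in the first $T$ rounds is at most*

$$N=T+435\,(\epsilon^{-2}+\Delta)\log_2(14T).$$

*Each test and its following step cost $O(\tau+n^2\log(nN/\delta))$ operations. With probability at least $1-\delta$, we have $g(x_t)\le\epsilon$ for all $t$.*

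The bounds on regret and time hold for every outcome of the randomness. Taking $\epsilon=T^{-1/2}$ gives

$$\sum_{t=1}^T([g(x_t)]_+)^2\le1,\qquad\sum_{t=1}^T[g(x_t)]_+\le\sqrt T.$$

The total cost is then $\tilde O((T+n)\tau)$ with start (a), and $\tilde O((1+F^2)T\tau)$ with start (b).

A single round of Algorithm 1 may contain many cuts. The following variant makes at most one. It uses the $J=1+\lceil\frac12\log_2T\rceil$ tolerances $\epsilon_j=2^{-j}$, $0\le j<J$. Each has its own start, factor $P_j$ and weight $w_j=1/(\epsilon_j^{-2}+\Delta_j)$. The variables $x,\beta,q$ are shared, $L=J+2$, and all factors are reset when $\beta$ doubles.

In round $t$, the variant plays $x_t=x$ and tests the tolerances from largest to smallest. It then runs Step$(c_t,\alpha_t)$ with the first cut found, if there is one.

**Theorem 2.** *Let $T\ge2$ and $\alpha_t=\sqrt t$. The variant has $\mathrm{Regret}_T\le3\sqrt T+1$, and every round costs $O(\tau+n^2\log T\log(nT/\delta))$. With probability at least $1-\delta$:*

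*(a) With starts of type (a) and $\bar\Delta=n\ln(2\rho\sqrt T)$,*

$$\sum_{t=1}^T[g(x_t)]_+=O\big(\sqrt T\log T+\bar\Delta\log^2T\big).$$

*(b) With starts of type (b),*

$$\sum_{t=1}^T([g(x_t)]_+)^2=O\big((1+F^2)\log^2T\big).$$

### 3.2 Strongly Convex Case:

The losses do not depend on $P$, so they provide no curvature in that variable. The analysis needs none, and the step sizes of [7] can be used directly.

**Theorem 3.** *Suppose each $f_t$ is $\mu$-strongly convex, and set $\alpha_t=\mu t$. Then Algorithm 1 and its variant satisfy*

$$\mathrm{Regret}_T\le\frac{1+\ln T}{2\mu}+1.$$

*The other conclusions of Theorem 1 hold with $14T$ replaced by $8T+(1+\ln T)/\mu$. Those of Theorem 2 hold with $\log T$ replaced by $\log(T/\mu)$.*

## 4 Relation with Previous Results

The table lists methods with $O(\sqrt T)$ regret, applied to a semidefinite constraint with $\tau=O(n^2)$.

| Method | $\sum_t[g(x_t)]_+$ | Work per round |
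|---|---|---|
| Projected gradient [20] | $0$ | projection onto $S$ |
| Yuan and Lamperski [19] | $O(T^{3/4})$ | extreme eigenvector |
| Sinha and Vaze [16]; Yu, Lee and Lee [18] | $\tilde O(\sqrt T)$ | extreme eigenvector |
| Theorem 1, for $T\ge n$ or $F=O(1)$ | $\sqrt T$ | $\tilde O(n^2)$ on average |
| Theorem 2, for $T\ge n^2$ or $F=O(1)$ | $\tilde O(\sqrt T)$ | $\tilde O(n^2)$ |

Jiang and Mokhtari [10] account for the Lanczos cost of a spectral constraint explicitly, and use $\tilde O(T^{5/4})$ products in $T$ rounds. The same count appears in online eigenvector learning [1, 4], whose trace-norm geometry differs from ours. For strongly convex losses, CLASP [5] has logarithmic regret and squared violation, but it projects onto $S$. To our knowledge, no earlier method attains the guarantees of Theorem 1 in nearly linear time for general gradients.

Several ingredients come from earlier work. The function $\Phi$ is the quasi-Newton potential of Byrd and Nocedal [3]. Related rank-one updates appear in kernel learning [12] and greedy quasi-Newton methods [15]. Low-rank maintenance of a slack matrix is used in interior point methods [9].

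Doubling $\beta$ is a discrete form of the exponential multiplier of [16], and we control it using $\mathrm{Regret}_T\ge-2T$, as in [13, 19]. This device accounts for the improved violation rates. The saving in time comes from the joint update of $x$ and $P$, which is the new ingredient.

When a strictly feasible point is known, the methods of [6, 8, 14] stay feasible using subgradient, separation or membership oracles. The next result does so without those oracles.

**Proposition 1.** *Suppose $A_0\succeq rI$ with $r>0$. Let $G_0\le1$ bound $|\langle c,z\rangle|$ over all loss subgradients $c$ and all $z\in S$. In the setting of Theorem 1, play $z_t=rx_t/(r+\epsilon)$ and use $c_t\in\partial f_t(z_t)$. With probability at least $1-\delta$, every $z_t$ lies in $S$ and the regret is at most $3\sqrt T+1+G_0\epsilon T/r$.*

The term $\epsilon^{-2}$ in Theorem 1 cannot be reduced by using better eigenvectors. The following bound covers Algorithm 1, and also the methods of [16, 19] started at zero with exact eigenvectors.

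**Proposition 2.** *Let $A(X)=X$ on the Frobenius unit ball of symmetric matrices. Let $Q$ be a positive integer with $50Q\le n$. Suppose each iterate is a linear combination of loss gradients plus a symmetric matrix of rank at most $Q$. There are linear losses for which $\mathrm{Regret}_T\le T/4$ implies*

$$\sum_{t=1}^T([g(X_t)]_+)^2\ge\frac{T}{800Q}.$$

Finally, some violation is needed for a general result of this kind. Here $\omega$ denotes the exponent for multiplying $0/1$ matrices over the integers on a randomized word RAM.

**Proposition 3.** *Consider instances with $A_0\succeq0$, $\|\mathcal Ax\|_F\le\|x\|$ and $\tau=O(n^2)$. Fix $b<\omega$ and a horizon $T=T(n)$. Even after $n^{\omega+o(1)}$ preprocessing of the constraint, no word-RAM algorithm running in total time $O(n^b)$ can, on all such instances, always keep $g(x_t)\le n^{-5}$ and have expected regret at most $T/100$.*

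Thus, for any $c>0$ and $T\le n^{\omega-2-c}$, an always-feasible learner with $\tilde O(n^2)$ time per round has linear regret. On the same instances, Theorem 1 applies with $Y_0=A_0$ and $F=1$.

## 5 Examples

### 5.1 Positive Semidefinite Matrices

Take $A(X)=X$ on the Frobenius unit ball, as in metric and kernel learning. Start (b) applies with $Y_0=0$ and $F=1$. For every $T$, Theorem 2 gives $O(\sqrt T)$ regret and $O(\log^2T)$ squared violation with $\tilde O(n^2)$ operations in each round. Reading one dense gradient already takes $\Omega(n^2)$ operations.

### 5.2 The Operator-Norm Ball

For $X\in\mathbb R^{k\times k}$, the constraint $\|X\|_{\rm op}\le r$ is

$$A(X)=\begin{pmatrix}rI&X\\X^\top&rI\end{pmatrix}\succeq0.$$

Start (b) applies with $Y_0=rI$ and $F=\sqrt2$. Take $r=k^{-1/2}$, so that this ball lies in $\mathcal B$. If the subgradients have nuclear norm at most $1$, then $G_0=r$. Proposition 1 with $\epsilon=T^{-1/2}$ gives no violation and regret $4\sqrt T+1$, at average cost $\tilde O(k^2)$. After rescaling to the unit operator-norm ball, the regret is $O(\sqrt{kT})$.

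## 6 Conclusion

A semidefinite constraint can be enforced to accuracy $T^{-1/2}$ in every round, at optimal regret, without evaluating its constraint function. The average cost is nearly that of forming the constraint matrix.

The algorithm stores a dense $n\times n$ factor, so it does not exploit sparsity below $n^2$. Our upper bounds count exact arithmetic operations, and we have not analyzed rounding or run experiments. Sparse and nonlinear matrix inequalities remain open.

# Supplemental Materials

## A Proof of Lemmas 1 and 2

**Proof of Lemma 1.** This is the power method. Draw a standard Gaussian vector $\xi$. If $E\xi=0$, return any unit vector. For $E\ne0$ this has probability zero.

Let $K=\lceil2\log_2(2n/\delta')\rceil$. Let $\xi_1$ be the component of $\xi$ along an eigenvector whose eigenvalue has modulus $\|E\|_{\rm op}$. By the Gaussian density bound and Markov's inequality [17], each of the events $|\xi_1|<\delta'/2$ and $\|\xi\|^2>2n/\delta'$ has probability at most $\delta'/2$. Outside them,

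$$\frac{\|E^K\xi\|}{\|\xi\|}\ge\|E\|_{\rm op}^K\Big(\frac{\delta'}{2n}\Big)^2\ge\Big(\frac{\|E\|_{\rm op}}2\Big)^K.$$

The ratios $\|E^{i+1}\xi\|/\|E^i\xi\|$ are non-decreasing, by Cauchy–Schwarz. So $z=E^{K-1}\xi/\|E^{K-1}\xi\|$ satisfies $r:=\|Ez\|\ge\|E\|_{\rm op}/2$.

Put $y_\pm=z\pm Ez/r$. Then

$$y_+^\top Ey_+-y_-^\top Ey_-=4r,\qquad\|y_+\|^2+\|y_-\|^2=4.$$

Hence some non-zero $y_\pm$ has a Rayleigh quotient of modulus at least $r$. Return it after normalization. ∎

**Proof of Lemma 2.** (a) For $u\in S$, every eigenvalue $z$ of $(A(u)+\epsilon I)/\rho$ lies in $[\epsilon/\rho,1]$. It contributes $z-\ln z-1\le\ln(\rho/\epsilon)$ to $\Phi$.

(b) Here $\Phi(P^0;u)$ is the remainder of the first-order Taylor expansion of $-\ln\det$ about $Y_0+\epsilon I$, in the direction $H=A(u)-Y_0$. Every matrix $W$ on the segment to $A(u)+\epsilon I$ satisfies $W\succeq\epsilon I$. The second derivative there is $\|W^{-1/2}HW^{-1/2}\|_F^2\le F^2/\epsilon^2$. ∎

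## B Proof of Theorem 1

We first prove two lemmas. They cover any number $J$ of tolerances, with $L=J+2$. Algorithm 1 is the case $J=1$.

**Lemma 3.** *Suppose Test returns a cut at $(x,P)$ for a tolerance $\epsilon$ with weight $w$. The updated factor $P^+$ is invertible, and every $u\in S$ satisfies*

$$\langle a,x-u\rangle-\tfrac12\|a\|^2\ge w\big(\Phi(P^+;u)-\Phi(P;u)\big)+\frac w{48}.\tag{2}$$

**Proof.** Let $\theta=1/12$ and $b(z)=v^\top(A(z)+\epsilon I)v$. Since $v=Py$ and $\|y\|=1$,

$$P^+P^{+\top}=P(I-\sigma\theta yy^\top)P^\top=PP^\top-\sigma\theta vv^\top.$$

The determinant of $PP^\top$ is multiplied by $1-\sigma\theta>0$, so $P^+$ is invertible. Using $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$, we get

$$\Phi(P^+;u)-\Phi(P;u)=-\sigma\theta\,b(u)-\ln(1-\sigma\theta)\le-\sigma\theta(b(u)-1)+\theta^2.\tag{3}$$

*Case 1: $\epsilon\|v\|^2\ge2$.* Here $\sigma=1$ and $a=0$. Since $A(u)\succeq0$, we have $b(u)\ge2$. The right side of (3) is at most $-\theta+\theta^2\le-1/48$, which proves (2).

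*Case 2: $\epsilon\|v\|^2<2$.* The test did not pass, so $\sigma(b(x)-1)=|y^\top Ey|>1/2$. Since $A$ is affine,

$$\langle a,x-u\rangle=\sigma\theta w\,(b(x)-b(u)).$$

Multiplying (3) by $w$ therefore gives

$$w\big(\Phi(P^+;u)-\Phi(P;u)\big)\le\langle a,x-u\rangle-w(\theta/2-\theta^2).$$

Also $\|a\|\le\theta w\|v\|^2\le2\theta w/\epsilon$. As $w\le\epsilon^2$, this yields $\frac12\|a\|^2\le2\theta^2w$. Now (2) follows from $\theta/2-3\theta^2=1/48$. ∎

Lemma 3 holds whether or not the power method succeeded. Define $\mathcal R_T=3\sqrt T$ in the convex case and $\mathcal R_T=(1+\ln T)/(2\mu)$ in the strongly convex case.

**Lemma 4.** *Consider any finite initial sequence of steps in which at most $T$ losses are processed. The regret on those losses is at most $\mathcal R_T+1$, and the weights of the cuts used satisfy*

$$\sum_{\rm cuts}w\le145L\log_2(2\mathcal R_T+8T).\tag{4}$$

**Proof.** Fix $u\in S$ and define

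$$D=\tfrac12\|x-u\|^2\le2,\qquad\Psi=D+\sum_jw_j\Phi_j(P_j;u)\ge0,$$

where $\Phi_j$ uses the tolerance $\epsilon_j$. A superscript $+$ denotes the value after a step but before any reset.

Non-expansiveness of the projection gives

$$\langle c+\beta a,x-u\rangle\le(\alpha+\beta)(D-D^+)+\frac{\|c+\beta a\|^2}{2(\alpha+\beta)}.$$

By Cauchy–Schwarz, the last term is at most $\|c\|^2/(2\alpha)+\beta\|a\|^2/2$. The first summand is read as zero when $c=0$. Applying (2), and taking $w=0$ for a step without a cut, we obtain

$$\langle c,x-u\rangle\le\frac{\|c\|^2}{2\alpha}+\alpha(D-D^+)+\beta\Big(\Psi-\Psi^+-\frac w{48}\Big).\tag{5}$$

We sum the last term first. Suppose $\beta$ has doubled $m$ times. Split the steps into epochs $e=0,\dots,m$, on which $\beta=2^e/L$. The last epoch may be empty.

Each epoch begins with $\Psi\le2+\sum_jw_j\Delta_j\le L$. A completed epoch has total cut weight at least $144L$, so it contributes at most $(2^e/L)(L-3L)=-2^{e+1}$. The last epoch contributes at most $2^m$. The sum is therefore at most

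$$2^m-\sum_{e=0}^{m-1}2^{e+1}=2-2^m.$$

Next, resets do not change $x$, and $\alpha$ increases only at the loss steps. The terms $\alpha(D-D^+)$ thus sum to at most $\sum_t(\alpha_t-\alpha_{t-1})\frac12\|x_t-u\|^2$.

Sum (5) and use convexity, with $\mu=0$ in the convex case:

$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sum_t\Big(\frac1{2\alpha_t}+\frac{\alpha_t-\alpha_{t-1}-\mu}{2}\|x_t-u\|^2\Big)+2-2^m.$$

For $\alpha_t=\sqrt t$, the sum on the right is at most $\sqrt T+2\sqrt T$. For $\alpha_t=\mu t$, it is at most $(1+\ln T)/(2\mu)$. In both cases,

$$-2T\le\sum_t\big(f_t(x_t)-f_t(u)\big)\le\mathcal R_T+2-2^m,$$

where the lower bound follows from Lipschitz continuity.

Since $u$ was arbitrary and $2^m\ge1$, the regret bound follows. The two sides together give $2^{m+1}\le2\mathcal R_T+8T$. Each of the $m+1$ epochs has cut weight at most $144L+1\le145L$, which proves (4). ∎

**Proof of Theorem 1.** Apply Lemma 4 with $L=3$. Every cut has weight $1/(\epsilon^{-2}+\Delta)$, and $2\mathcal R_T+8T\le14T$. So the first $T$ rounds contain at most $435(\epsilon^{-2}+\Delta)\log_2(14T)$ cuts. The lemma applies to every finite initial sequence, so each inner loop terminates. Each round also has exactly one passing test. This proves the bounds on regret and on the number of tests.

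A test forms $A(x)$ once, makes $O(\log(nN/\delta))$ products with $n\times n$ matrices, and evaluates $\mathcal A^*$ at most once. A step, including a reset, costs $O(d+n^2)$.

The tests use fresh randomness, and $\sum_{k\ge1}\delta/(k(k+1))=\delta$. So with probability at least $1-\delta$, every call to Lemma 1 succeeds. On this event, a passing test implies $\|E(x,P)\|_{\rm op}\le1$. By (1), every played point has $g(x_t)\le\epsilon$. ∎

## C Proof of Theorems 2 and 3

**Proof of Theorem 2.** Lemma 4 gives the regret bound and $\sum_{\rm cuts}w=O(\log^2T)$. A round forms $A(x_t)$ once, runs at most $J$ tests, and evaluates $\mathcal A^*$ at most once. This gives the time bound.

Assume that all calls to Lemma 1 succeed, and write $V_t=[g(x_t)]_+$. If round $t$ has no cut, then $V_t\le\epsilon_{J-1}\le T^{-1/2}$. Such rounds contribute at most $1$ to $\sum_tV_t^2$.

If round $t$ has a cut at level $j$, then $V_t\le2\epsilon_j$. For $j\ge1$ this holds because level $j-1$ passed. For $j=0$ it holds because $g\le2$.

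(a) We have $\Delta_j\le\bar\Delta$, so a cut in round $t$ has weight

$$w_j\ge\tfrac12\min\{\epsilon_j^2,1/\bar\Delta\}\ge\tfrac18\min\{V_t^2,1/\bar\Delta\}.$$

Hence $\sum_t\min\{V_t^2,1/\bar\Delta\}=O(\log^2T)$. There are $O(\bar\Delta\log^2T)$ rounds with $V_t^2>1/\bar\Delta$, each with $V_t\le2$. By Cauchy–Schwarz, the other rounds contribute $O(\sqrt T\log T)$ to $\sum_tV_t$.

(b) Here $w_j=\epsilon_j^2/(1+F^2/2)$. Therefore $\sum_tV_t^2\le1+4(1+F^2/2)\sum_{\rm cuts}w$. ∎

**Proof of Theorem 3.** The proofs of Theorems 1 and 2 use the losses only through Lemma 4. Substitute $\mathcal R_T=(1+\ln T)/(2\mu)$ there. The gradient bound on $\mathcal B$ forces $\mu\le1$, so the logarithm in (4) is $O(\log(T/\mu))$ for $T\ge2$. ∎

## D Proof of the Propositions

**Proof of Proposition 1.** Apply Theorem 1 to the linear losses $\langle c_t,\cdot\rangle$. On its success event,

$$A(z_t)=\frac{rA(x_t)+\epsilon A_0}{r+\epsilon}\succeq0,$$

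so $z_t\in S$. Since $z_t-x_t=-(\epsilon/r)z_t$, every $u\in S$ satisfies

$$f_t(z_t)-f_t(u)\le\langle c_t,z_t-u\rangle\le\langle c_t,x_t-u\rangle+G_0\epsilon/r.$$

Summing over $t$ proves the claim. ∎

**Proof of Proposition 2.** Let $k=25Q$. Let $C$ have the eigenvalues $\pm1/\sqrt{2k}$, each with multiplicity $k$, and all other eigenvalues zero. Set $f_t(X)=-\langle C,X\rangle$. The best feasible loss is $-1/\sqrt2$ per round.

Write an iterate as $X=sC+H$ with $\operatorname{rank}H\le Q$. In each of the two non-zero eigenspaces of $C$, the matrix $H$ vanishes on a subspace of dimension at least $k-Q$. On these subspaces $X$ acts as $\pm s/\sqrt{2k}$. Hence $g(X)\ge|s|/\sqrt{2k}$.

Let $C'$ equal $C$ on these subspaces and vanish on their orthogonal complement. Then $\langle C',X\rangle=s\|C'\|_F^2\le|s|$ and $\|C-C'\|_F\le\sqrt{Q/k}=1/5$. So $\langle C,X\rangle\le|s|+1/5$.

If the regret is at most $T/4$, the mean of $|s_t|$ is at least $1/\sqrt2-1/4-1/5>1/4$. By Cauchy–Schwarz, the squared violation is at least $T/(32k)=T/(800Q)$. ∎

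**Proof of Proposition 3.** Suppose such an algorithm exists. We use it to multiply matrices. Given $M\in\{0,1\}^{k\times k}$, set $n=3k$ and

$$U=\begin{pmatrix}I\\M/k\end{pmatrix},\qquad X=\begin{pmatrix}X'\\X''\end{pmatrix}\in\mathbb R^{2k\times k},\qquad A(X)=\begin{pmatrix}UU^\top&X/2\\X^\top/2&I\end{pmatrix}.$$

This instance has the required form. Building and preprocessing it takes time $k^{\omega+o(1)}$. The algorithm writes down an iterate in every round, so we may assume $2\le b<\omega$.

We need two facts about the instance. First, if $\|Z\|_F\le1/2$, then $UZ\in\mathcal B$, and a Schur complement shows that $UZ\in S$.

Second, suppose $g(X)\le\nu\le1$. The $(i,j)$ entry of $X''-MX'/k$ is $h^\top Xe_j$, where $h=(-M^\top e_i/k,\ e_i)$. This vector satisfies $U^\top h=0$ and $\|h\|^2\le2$. Cauchy–Schwarz for the positive semidefinite matrix $A(X)+\nu I$ gives

$$(h^\top Xe_j/2)^2\le2\nu(1+\nu)\le4\nu.$$

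So every entry of $X''-MX'/k$ has modulus at most $4\sqrt\nu$.

Now let $B\in\{0,1\}^{k\times k}$. We maintain a matrix $W$ with blocks $W',W''$ and a number $r\ge\|B-W'\|_F$, starting from $W=0$ and $r=k$. Put $Z=(B-W')/(2r)$ and run the algorithm on the repeated loss

$$f(X)=\tfrac13\|X'-Z\|_F^2.$$

Its gradient has norm at most $1$ on $\mathcal B$, and the feasible point $UZ$ has zero loss. By Markov's inequality, with probability at least $1/2$ some iterate has loss at most $1/48$, that is, $\|X'-Z\|_F\le1/4$. Repeat the run until this happens. Then add $2rX$ to $W$ and halve $r$, which preserves $r\ge\|B-W'\|_F$. Between runs, undo the algorithm's memory writes to restore its preprocessed state.

After $O(\log k)$ successful runs, $r\le1/(4k)$. The multipliers $2r$ sum to at most $4k$. By the second fact with $\nu=k^{-5}$, the entries of $kW''-MW'$ have modulus at most $16/\sqrt k$. The entries of $M(B-W')$ have modulus at most $1/4$. For large $k$, rounding $kW''$ therefore gives $MB$. The expected time after preprocessing $M$ is $\tilde O(k^b)$.

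Finally, to multiply two $m\times m$ matrices, split them into blocks of order $k=\lceil m^{1-\gamma}\rceil$. Preprocess the $O(m^{2\gamma})$ blocks of the first matrix and compute the $O(m^{3\gamma})$ block products. The expected time is

$$m^{\omega-\gamma(\omega-2)+o(1)}+m^{b+\gamma(3-b)+o(1)}.$$

For small $\gamma>0$, both exponents are below $\omega$. This contradicts the definition of $\omega$. ∎
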